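# Subagging without Small Subsamples: An Asymptotically Exact Pivot for the Mean Outcome under Optimal Treatment Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsample aggregating (subagging) gives a Wald interval for the optimal value function even when the optimal treatment regime is not unique, provided that each regime is learned from a vanishing fraction of the data. We ask whether subagging can be calibrated when this fraction is fixed. The question matters because both choices can break the Wald interval. With a fixed fraction it undercovers at ties. With a vanishing fraction, validity at ties forces failure at a generic law of a one-covariate model.

We give a calibration that works for every fixed fraction. It reweights the existing subsample fits along a differential equation and needs neither refitting nor an ordering of the data. The resulting pivot is uniform up to an error polynomially small in the sample size. This holds uniformly over laws and learners with bounded, nondegenerate scores, although the estimator may have no limiting distribution. In randomized trials the lower confidence bound needs no condition on the accuracy of the learner. The two-sided interval is asymptotically exact under a regret condition, which empirical value maximization over a VC class satisfies without a margin condition. The interval is efficient in regular cases, and for a small fixed fraction it keeps the advantage of subagging over an oracle.

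**Keywords:** optimal (dynamic) treatment regime; optimal value function; subsample aggregating; nonregularity; pivotal inference

## 1. Introduction

An optimal treatment regime (OTR) gives each patient the treatment with the best expected outcome given his or her covariates. Its mean outcome, the optimal value function, measures how much individualized treatment can achieve. Inference is difficult in the nonregular cases, where the treatments are tied for a positive fraction of patients and an estimated regime need not converge.

Shi, Lu and Song (2020), henceforth SLS, address this by subagging. They learn a regime on a subsample of size $s_n$, evaluate it on the other observations, and average over subsamples. Their Wald confidence interval (CI) does not depend on the order of the data, and at ties it can be shorter than that of an oracle who knows one OTR. The theory requires $s_n=o(n)$, and pays for this with a regret rate that is usually verified through a margin condition. The choice in their simulations, $s_n\approx3n/\log n$, is 48% of the sample when $n=500$. It is therefore natural to ask whether subagging can be calibrated, for an arbitrary learner, when $s_n/n$ is fixed.

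Existing methods give partial substitutes. The online one-step estimator of Luedtke and van der Laan (2016) trains on fixed fractions of the data. Whitehouse, Brunskill and Syrgkanis (2026) show that a sequential estimator of this kind needs no margin condition over VC-type classes. Both depend on an ordering of the observations. Smoothing methods (Whitehouse et al., 2025; Xu and Guo, 2025) are asymptotically linear and use a margin condition. Directional bootstraps (Fang and Santos, 2019) apply to the empirical maximum over a Donsker class, but not to a general learner.

In the wider literature on repeated sample splitting, aggregation of p-values is conservative (Meinshausen et al., 2009). Rank-transformed subsampling is asymptotically exact, but assumes that the aggregated statistic has a limiting law (Guo and Shah, 2025). Normal approximations assume stability (Bayle et al., 2020), convergence of the learner (Fava, 2025) or locality (Fava, 2026), and normality can fail otherwise (Kim and Ramdas, 2024).

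We construct a calibration that is, to our knowledge, the first to be asymptotically exact for a subagged statistic without such assumptions. We prove the following.

- The pivot is within Kolmogorov distance $O(n^{-c})$ of the uniform law, uniformly over learners, laws and subsample fractions bounded away from one (Theorem 3).
- The resulting lower bound is valid in randomized trials however poor the learner is. The two-sided CI is asymptotically exact when the regret is negligible, which for VC classes requires no margin condition (Theorem 4 and Corollary 5). No estimator that is asymptotically linear at ties can support such a CI (Proposition 1).
- The CI is efficient in regular cases, and it approaches the SLS interval as the fraction decreases (Theorem 7).

Several ingredients have precedents. Selective inference removes nuisance parameters by conditioning on a straight line in the sample space (Lee et al., 2016), where we use a curve. The change of a Gaussian measure under a flow is classical (Cruzeiro, 1983), and densities along orbits are used in Monte Carlo methods (Rotskoff and Vanden-Eijnden, 2019). Our differential equation resembles the universal least favorable submodel of van der Laan and Gruber (2016). The smoothness of bagged statistics in the observation weights underlies Efron (2014) and Soloff et al. (2024). The new contributions are the pivot and the proof that it works for non-Gaussian data and arbitrary learners.

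Section 2 develops the method for a point treatment study. Section 3 studies the length of the CI, Section 4 treats multi-stage studies, and Section 5 discusses limitations. Proofs are in the appendix.

## 2. Point Treatment Study

### 2.1. Optimal Value Function and Weighted Subagging

Let $O_1,\dots,O_n$ be i.i.d. copies of $O_0=(X_0,A_0,Y_0)\sim P$, with $A_0\in\{0,1\}$ and $|Y_0|\le1$. Write $\pi(a,x)=\Pr(A_0=a\mid X_0=x)$, $h(a,x)=\mathrm E(Y_0\mid A_0=a,X_0=x)$ and $\tau=h(1,\cdot)-h(0,\cdot)$. Under consistency, positivity and no unmeasured confounding, a regime $d$ has value $V(d)=\mathrm Eh(d(X_0),X_0)$. The target is $V_0=\sup_dV(d)$.

For $I\subseteq\{1,\dots,n\}$, a *learner* computes $\widehat d_I,\widehat\pi_I,\widehat h_I$ from $\{O_j\}_{j\in I}$. It may be any measurable procedure that ignores the order of its input. Define the augmented inverse propensity score and its mean by

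$$\psi_I(O_0)=\frac{\mathbb I\{A_0=\widehat d_I(X_0)\}}{\widehat\pi_I(A_0,X_0)}\{Y_0-\widehat h_I(A_0,X_0)\}+\widehat h_I(\widehat d_I(X_0),X_0),\qquad \theta_I=P\psi_I,$$

where $Pf=\int f\,dP$. If $\widehat\pi_I=\pi$, then $\theta_I=V(\widehat d_I)\le V_0$.

Fix $\rho_0<1$ and a subsample fraction $\rho\in(0,\rho_0]$. For $w\in[0,1/\rho]^n$, let $\mathrm E_w$ denote the average, with the data held fixed, over a random set $I$ that contains each $j$ independently with probability $\rho w_j$. The symbol $\mathrm E$ averages over both the data and $I$, with $w=\mathbf 1=(1,\dots,1)$. Put

$$m_i(w)=\mathrm E_w\psi_{I\setminus i}(O_i),\qquad \widehat V(w)=\frac1n\sum_{i=1}^nw_im_i(w),\qquad \theta(w)=\frac1n\sum_{i=1}^nw_i\mathrm E_w\theta_{I\setminus i}.$$

Then $\widehat V=\widehat V(\mathbf 1)$ is the SLS estimator, with a binomial subsample size and with all functions fitted on the same subsample. Its Wald CI is $\widehat V\pm z_{\alpha/2}\widehat\sigma/\sqrt n$, where $\widehat\sigma^2$ is the sample variance of the $m_i(\mathbf 1)$. We write $\Phi$ for the standard normal distribution function.

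### 2.2. The Challenge in Choosing the Subsample Fraction

When the fraction vanishes and their regret condition holds, the estimator of SLS is asymptotically linear (their Theorem 2). This property has a cost.

Let $X_0\sim\mathrm{Unif}[0,1]$ and $A_0\sim\mathrm{Ber}(1/2)$ be independent, and let $Y_0\mid A_0,X_0\sim\mathrm{Ber}\{1/2+A_0\tau(X_0)\}$. Here $\tau$ ranges over the set $\mathcal T$ of continuous nondecreasing functions with $\tau(0)=-1/4$ and $\tau(1)=1/4$, which is complete in the supremum metric. Let $\mathcal T_0$ consist of the piecewise linear members that vanish on a nondegenerate interval and have positive slopes elsewhere. They satisfy the margin condition of SLS with exponent one.

**Proposition 1** *Suppose that at each $\tau\in\mathcal T_0$ an estimator satisfies $\widetilde V_n-V_0=n^{-1}\sum_i\varphi_n(O_i)+o_p(n^{-1/2})$, for centered functions $\varphi_n$ that may depend on $\tau$ and are bounded uniformly in $n$. Then, for all $\tau$ outside a meagre subset of $\mathcal T$, $\sqrt n|\widetilde V_n-V_0|\to\infty$ in probability along a subsequence.*

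At these fixed laws, any CI of length $O_p(n^{-1/2})$ around $\widetilde V_n$ has coverage with limit inferior zero. The proof combines the local obstruction of Hirano and Porter (2012) with Baire's theorem.

A fixed fraction causes a different failure.

**Proposition 2** *Let $X_0,A_0,Y_0$ be independent and uniform on $\{1,\dots,N\}$, $\{0,1\}$ and $\{-1,1\}$, respectively. Use the true $\pi$ and $h$, and the rule $\widehat d_I(x)=\mathbb I\{\sum_{j\in I:X_j=x}(2A_j-1)Y_j>0\}$. Fix $\rho$. As $n\to\infty$ and then $N\to\infty$, the coverage of the Wald CI tends to $2\Phi(z_{\alpha/2}/\kappa)-1$, where*

$$\kappa^2=1+\frac{\rho}{\sqrt{1-\rho^2}\,\arccos(-\rho)}.$$

For a nominal 95% interval, the limit is 91.7% at $\rho=0.5$ and 86.0% at $\rho=0.9$. It tends to zero as $\rho\to1$. Every regime is optimal in this example, so regret plays no part.

### 2.3. A Pivot from Reweighted Subsamples

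The procedure is as follows.

**Step 1.** Input the data, $\alpha$, $\rho$ and an integration range $K\ge1$.

**Step 2.** For $|t|\le K$, solve

$$\frac{dw_i(t)}{dt}=\frac{w_i(t)}{\sqrt n}\big\{m_i(w(t))-\widehat V(w(t))\big\},\qquad w(0)=\mathbf 1.\tag{1}$$

**Step 3.** For $v\in\mathbb R$, set

$$q_v(t)=\exp\Big[\sqrt n\int_0^t\{v-\widehat V(w(r))\}\,dr\Big],\qquad p(v)=\frac{\int_0^Kq_v(t)\,dt}{\int_{-K}^Kq_v(t)\,dt}.\tag{2}$$

**Step 4.** Let $\widehat v_a$ solve $p(\widehat v_a)=a$. Output $[\widehat v_{\alpha/2},\widehat v_{1-\alpha/2}]$, or the lower bound $\widehat v_\alpha$.

The function $p$ increases continuously and strictly from 0 to 1, so $\widehat v_a$ is well defined. Equation (1) does not involve $v$ and is solved only once. The output is a nonrandomized symmetric function of the data.

The following heuristic motivates (2) and is not used in the proofs. Suppose $Z\sim N(\mu,\mathrm{Id})$, and a learner selects a linear functional $u(Z)$. A tie means that $\langle u(z),\mu\rangle=v$ for all $z$. The analogue of subagging is Stein's unbiased estimator $\widehat v(z)=\langle u(z),z\rangle-\operatorname{div}u(z)$. Along a solution of $\dot z=u(z)$, the Gaussian density times the Jacobian of the flow has logarithmic derivative $v-\widehat v(z(t))$. Given the curve, the position on it therefore follows an exponential family that depends on $\mu$ only through $v$, and (2) is its tail probability.

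We need two conditions.

(A1) $|\psi_I|\le b$ for all $I$.

(A2) There are $c_0>0$ and a nonrandom function $\zeta$, with $|\zeta|\le1$ and $P\zeta=0$, such that $P(\zeta\psi_I)\ge c_0$ for all $I$.

Neither restricts how the regime is learned. Condition (A1) holds if $|\widehat h_I|\le1$ and $c^*\le\widehat\pi_I\le1$ for some $c^*>0$. In that case $\zeta=\{Y_0-h(A_0,X_0)\}/2$ gives

$$P(\zeta\psi_I)\ge\tfrac12\,\mathrm E\min_a\{\pi(a,X_0)\operatorname{Var}(Y_0\mid A_0=a,X_0)\}.$$

So (A2) holds whenever both arms have noisy outcomes on some subpopulation. The procedure does not use $\zeta$.

By (1), $\frac d{dt}\sum_iw_i=n^{-1/2}\widehat V(w)(n-\sum_iw_i)$, so $\sum_iw_i(t)=n$. Hence $\theta(w(t))$ is a weighted average of the $\theta_I$. Let $U$ be the ratio in (2) when $v$ is replaced by $\theta(w(r))$ inside the integral.

**Theorem 3** *Assume (A1) and (A2). There are positive $C,c,n_0$, depending only on $(b,c_0,\rho_0)$, such that for $n\ge n_0$ and $1\le K\le\sqrt{\log n}$,*

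$$\sup_{0\le a\le1}|\Pr(U\le a)-a|\le\Delta_n:=Ce^{-cK^2}+Ce^{CK^2}n^{-1/4}.$$

*In particular, $\Delta_n=O(n^{-c'})$ for some $c'>0$ when $K^2$ is a sufficiently small multiple of $\log n$.*

### 2.4. Validity of the Confidence Interval

In asymptotic statements we take $K=K_n\to\infty$ with $K_n^2=o(\log n)$. Unless stated otherwise, $P$, $\rho$ and the learner may change with $n$, while $(b,c_0,\rho_0)$ stay fixed.

Call $Z_I\ge0$ *negligible* if $Z_I\le Z'_I+Z''_I$ for nonnegative variables satisfying

$$\mathrm E\exp\{(Z'_I/\delta_n)^2\}\le2,\qquad \mathrm EZ''_I=O(n^{-\gamma}),$$

for some $\delta_n\to0$ and $\gamma>0$. The sequence $\delta_n$ may decrease arbitrarily slowly and need not be known.

(A3) $\sqrt n\,|\theta_I-V_0|$ is negligible.

With known $\pi$ and fixed $\rho$, Condition (A4) of SLS implies (A3) with $Z'_I=0$. With estimated $\pi$, the usual doubly robust expansion bounds $|\theta_I-V(\widehat d_I)|$ by a constant times the product of the $L_2(P)$ errors of $\widehat\pi_I$ and $\widehat h_I$. It then suffices that $\sqrt n$ times this product is also negligible.

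**Theorem 4** *Assume (A1) and (A2).*

*(i) If $\theta_I\le V_0$ for all $I$, as in a trial with known $\pi$, then $\Pr(\widehat v_\alpha>V_0)\le\alpha+\Delta_n$ for $n$ and $K$ as in Theorem 3.*

*(ii) If $\sqrt n(\theta_I-V_0)_+$ is negligible, then $\limsup_n\Pr(\widehat v_\alpha>V_0)\le\alpha$.*

*(iii) Under (A3), $\Pr(V_0\le\widehat v_a)\to a$ and $\widehat v_a-V_0=O_p(n^{-1/2})$ for every $a\in(0,1)$. Thus the two-sided CI has limiting coverage $1-\alpha$ and length $O_p(n^{-1/2})$.*

**Corollary 5** *Fix $P$ and $\rho$. Assume (A1), (A2), and that $\widehat\pi_I=\pi$ is bounded away from zero. Let $\Pi$ be a countable VC class with $\sup_{d\in\Pi}V(d)=V_0$. Let $\widehat d_I$ maximize $\sum_{j\in I}Y_j\mathbb I\{A_j=d(X_j)\}/\pi(A_j,X_j)$ over $\Pi$. Then (A3) holds, and so does Theorem 4(iii).*

The proof adds a tail bound to the localization argument of Luedtke and Chambaz (2020). Taking $\Pi$ to be the rules with rational thresholds gives limiting coverage $1-\alpha$ at *every* $\tau\in\mathcal T$, in contrast with Proposition 1.

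### 2.5. Monte Carlo Implementation

Draw $I_1,\dots,I_B$ independently with inclusion probability $\rho$, and fit the learner once on each. The likelihood ratio for the weights $w$ is

$$L_w(I)=\prod_{j=1}^n\Big\{1+(w_j-1)\frac{\mathbb I(j\in I)-\rho}{1-\rho}\Big\}.$$

Let $\widetilde p$ be the result of Steps 2 and 3 when $m_i(w)$ is replaced throughout by its unbiased estimate

$$\widetilde m_i(w)=\frac1B\sum_{l=1}^BL_w(I_l)\frac{\mathbb I(i\notin I_l)}{1-\rho w_i}\psi_{I_l}(O_i).$$

**Proposition 6** *Assume (A1) and $B\ge n^{1+\gamma}$ for some $\gamma>0$. Then $\sup_v|\widetilde p(v)-p(v)|=o_p(1)$.*

The asymptotic conclusions therefore carry over to $\widetilde p$. The number of fits is comparable to the requirement $B\gg n$ of SLS.

## 3. Asymptotic Optimality

Let $\bar\psi_n(o)=\mathrm E\psi_{I\setminus1}(o)$ be the mean score, and define

$$\sigma_n^2=\operatorname{Var}\bar\psi_n(O_0),\qquad \nu_n^2=\mathrm E\{\psi_{I\setminus1}(O_0)-\bar\psi_n(O_0)\}^2\le b^2.$$

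Here $\sigma_n^2$ corresponds to the variance $\sigma^2_{s_n}$ of SLS, and $\nu_n$ measures the instability of the learner.

**Theorem 7** *Assume (A1)–(A3), and fix $a\in(0,1)$. Let $e_n=\sqrt n(\widehat v_a-\widehat V)-\sigma_n\Phi^{-1}(a)$.*

*(i) If $\rho\nu_n^2\to0$, then $e_n=o_p(1)$.*

*(ii) For each $\eta>0$ there is $\delta>0$, depending only on $(\eta,a,b,c_0,\rho_0)$, such that $\limsup_n\rho\nu_n^2\le\delta$ implies $\limsup_n\Pr(|e_n|>\eta)\le\eta$.*

In a regular case with consistent estimators, $\nu_n\to0$ and $\sigma_n^2$ tends to the efficiency bound. By (i), the CI is then equivalent to the efficient Wald CI for every fixed $\rho$.

For a nonregular case, suppose that $\widehat\pi_I=\pi\equiv1/2$, the error variance is a constant $\sigma_0^2$, and $\widehat h_I$ is consistent in mean square. Suppose also that $\Pr\{\widehat d_I(x)=1\}$ tends to $1$, $1/2$ or $0$ according to whether $\tau(x)$ is positive, zero or negative. On the tied patients the residual term has variance $\sigma_0^2$ under the limiting mean score, and $2\sigma_0^2$ under any deterministic OTR. Thus $\lim\sigma_n^2$ is below the oracle variance by $\sigma_0^2\Pr\{\tau(X_0)=0\}$. By (ii), a sufficiently small fixed $\rho$ makes our CI shorter than the oracle's with asymptotic probability as close to one as desired.

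## 4. Multiple Time Point Study

The proofs of Theorems 3, 4 and 7 and Proposition 6 do not use the particular form of $\psi_I$. For a study with $J$ stages, take $\psi_I$ to be the recursive augmented score of SLS (Section 4.2), fitted on $I$.

This score is affine in $Y_0$. Its slope is at least one when all observed treatments agree with the fitted regime, and zero otherwise. Suppose the propensities are at least $c_\pi$, and the variance of $Y_0$ given the full history is at least $\sigma_0^2$. Taking $\zeta$ to be half the final-stage residual verifies (A2) with $c_0=c_\pi^J\sigma_0^2/2$. Truncation gives (A1), and known propensities give $\theta_I\le V_0$. All four results therefore apply to the value of an optimal dynamic treatment regime.

## 5. Discussion

Small subsamples are needed to make subagging asymptotically linear for a general learner, but they are not needed to calibrate it. The subsample fits already contain the information required for an asymptotically exact calibration.

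The results have limitations. We assume bounded scores, whereas SLS assume second moments. Our condition on estimated nuisance functions is slightly stronger than an $o(n^{-1/2})$ bound on the expected product of errors. The constants in Theorem 3 are not optimized and grow as $\rho_0\to1$. The choice of $K_n$ does not affect the limits, but our proof requires it to grow slowly. The comparison with the oracle is proved only for small $\rho$. We report no numerical experiments, so finite-sample performance remains to be assessed.

## Appendix A. Proofs

### A.1. Notation and Three Lemmas

Unless stated otherwise, the positive constants $C,c$ depend only on $(b,c_0,\rho_0)$ and may change between occurrences. For a vector or an array of partial derivatives, $\|\cdot\|$ is the square root of the sum of squared entries. It dominates the operator norm. The symbol $\odot$ denotes the coordinatewise product.

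Let $\epsilon_0=(1-\rho_0)/2$ and $\mathcal W=[1-\epsilon_0,1+\epsilon_0]^n$. On $\mathcal W$ we have $1/2\le w_j\le3/2$ and $1-\rho w_j\ge\epsilon_0$. Under $\mathrm E_{\mathbf 1}$, the factors of $L_w$ are independent and bounded, with mean one and variance $\rho(w_j-1)^2/(1-\rho)$. Hence, for integers $q\ge2$ and $w\in\mathcal W$,

$$\mathrm E_{\mathbf 1}L_w^q\le\exp(C_q\rho\|w-\mathbf 1\|^2).\tag{3}$$

The relative entropy $\mathrm E_w\log L_w$ is at most $\log\mathrm E_{\mathbf 1}L_w^2$. The entropy inequality then gives, for any real $F_I$,

$$\mathrm E_wF_I\le C\|w-\mathbf 1\|^2+\log\mathrm E_{\mathbf 1}e^{F_I}.\tag{4}$$

With $g_I=\psi_I-\theta_I$, define

$$u_i(w)=\frac{m_i(w)-\widehat V(w)}{\sqrt n},\qquad \xi_i(w)=\frac{\mathrm E_wg_{I\setminus i}(O_i)}{\sqrt n},\qquad H_I=\frac1{\sqrt n}\sum_{i\notin I}g_I(O_i),$$

$$T(w)=\langle w,\xi(w)\rangle=\sqrt n\{\widehat V(w)-\theta(w)\},\qquad S(w)=\frac1{\sqrt n}\sum_iw_i\zeta(O_i).$$

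Define $H^\zeta_I$ and $T^\zeta$ in the same way from $\zeta\psi_I-P(\zeta\psi_I)$ in place of $g_I$. Since $m_i$ and $\xi_i$ do not depend on $w_i$, all these functions of $w$ are multi-affine, that is, affine in each coordinate. The identity $(1-\rho)w_i=(1-\rho w_i)+(w_i-1)$ gives

$$(1-\rho)T(w)=\mathrm E_wH_I+\langle w-\mathbf 1,\xi(w)\rangle.\tag{5}$$

**Lemma 8** *There is a function $M\ge1$ of the data, with $\mathrm Ee^{M^2}\le C$, such that for all $w\in\mathcal W$ and $0\le k\le3$,*

$$\|D^ku(w)\|\le C,\qquad \|D^kT(w)\|+|T^\zeta(w)|+|S(w)|\le C(M+\|w-\mathbf 1\|).$$

*If also $\sum_iw_i=n$, then $\|u(w)-\xi(w)\|\le Cn^{-1/2}(M+\|w-\mathbf 1\|)$.*

*Proof.* Under $\mathrm E_w$, the variables

$$s_j=\frac{\mathbb I(j\in I)-\rho w_j}{w_j(1-\rho w_j)}$$

are independent and centered, with variances at most $2/\epsilon_0$. Let $F_I$ be vector-valued. The derivative of $\mathrm E_wF_I$ in distinct coordinates $j_1,\dots,j_k$ is $\mathrm E_w(F_Is_{j_1}\cdots s_{j_k})$, and repeated derivatives vanish. Bessel's inequality yields

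$$\|D^k\mathrm E_wF_I\|\le C(\mathrm E_w\|F_I\|^2)^{1/2},\qquad 0\le k\le3.\tag{6}$$

Thus $n^{-1/2}m$, $\xi$ and $\vartheta(w):=\mathrm E_w\theta_I$ have derivatives of orders 0 to 3 bounded by $C$. For a fixed vector $w_*$, the product rule gives

$$\|D^k\langle w-w_*,f(w)\rangle\|\le\|w-w_*\|\,\|D^kf\|+k\|D^{k-1}f\|.\tag{7}$$

Applying (7) to $\widehat V=n^{-1/2}\langle w,n^{-1/2}m\rangle$ bounds its derivatives, and hence those of $u$.

Given $I$ and the observations in $I$, both $H_I$ and $H^\zeta_I$ are normalized sums of bounded, independent, centered variables. By Hoeffding's and Hölder's inequalities there is $c_1>0$ with $\mathrm Ee^{c_1Q_I}\le2$, where $Q_I=H_I^2+(H^\zeta_I)^2+S(\mathbf 1)^2$. Set $M^2=1+\log\mathrm E_{\mathbf 1}e^{c_1Q_I}$. Then $\mathrm Ee^{M^2}\le2e$, and (4) gives $\mathrm E_wQ_I\le C(M+\|w-\mathbf 1\|)^2$. The bounds on $T$ and $T^\zeta$ follow from (5)–(7). The bound on $S$ follows from $\|DS\|\le1$.

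Finally, let $\theta_i(w)=\mathrm E_w\theta_{I\setminus i}=\vartheta(w)-w_i\partial_i\vartheta(w)$. The vector $(\theta_i-\vartheta)_i$ has norm at most $C$. If $\sum_iw_i=n$, it follows that $|\theta(w)-\vartheta(w)|\le Cn^{-1/2}$. The last claim now follows from

$$\sqrt n(u_i-\xi_i)=(\theta_i-\vartheta)+(\vartheta-\theta)-T/\sqrt n.\qquad\blacksquare$$

Let $w(t;x)$ solve (1) from the initial value $x$. Then

$$w(t;x)=x\odot y_t(x),\qquad \log y_t(x)=\int_0^tu(w(r;x))\,dr,\tag{8}$$

with the logarithm taken coordinatewise. On $[0,1+\epsilon_0]^n$ we have $|u_i|\le3b/\sqrt n$. Hence, for $n\ge n_0$, $x\in[0,1]^n$ and $|t|\le2K\le2\sqrt{\log n}$, the solution exists, $y_t(x)\in\mathcal W$, and

$$\max_i|y_{t,i}(x)-1|\le C|t|/\sqrt n,\qquad \|y_t(x)-\mathbf 1\|\le C|t|.\tag{9}$$

The vector field is polynomial, so the solution is smooth in $x$. Let $\mathcal W_K=\{w\in\mathcal W:\|w-\mathbf 1\|\le CK\}$, a convex set containing all these $y_t(x)$.

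We now compare deleting an observation with differentiating in its weight. Let $\mathbf 1_{-i}$ be $\mathbf 1$ with its $i$th coordinate set to zero. For a vector-valued function $F(x)$, put $\nabla_iF=F(\mathbf 1)-F(\mathbf 1_{-i})$ and

$$[F]_1=\Big(\sum_i\|\nabla_iF\|^2\Big)^{1/2},\qquad [F]_2=\sum_i\|\nabla_iF-\partial_iF(\mathbf 1)\|.$$

Both are seminorms. Suppose the first two derivatives of $\Psi$ have operator norms at most $a_1$ and $a_2$ on a convex set containing $F(\mathbf 1)$ and all $F(\mathbf 1_{-i})$. Taylor's theorem gives

$$[\Psi(F)]_1\le a_1[F]_1,\qquad [\Psi(F)]_2\le a_1[F]_2+a_2[F]_1^2.\tag{10}$$

**Lemma 9** *Let $f$ be multi-affine, with $\|D^kf\|\le\Gamma$ on $\mathcal W_K$ for $0\le k\le3$. For $|t|\le2K$, the function $F(x)=f(w(t;x))$ has norm at most $3\Gamma$ at $\mathbf 1$ and at every $\mathbf 1_{-i}$, and $[F]_1+[F]_2\le C\Gamma e^{CK}$.*

*Proof.* Write $y=y_t(\mathbf 1)$, $y^i=y_t(\mathbf 1_{-i})$ and $d_i=\|y-y^i\|$. Since $f$ is affine in coordinate $i$,

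$$F(\mathbf 1_{-i})=f(y^i)-y^i_i\,\partial_if(y^i).$$

This proves the first claim. The chain rule gives $\partial_iF(\mathbf 1)=Df(y)\partial_iy_t(\mathbf 1)+y_i\partial_if(y)$. Expanding $f$ and $\partial_if$ around $y$, we obtain

$$\|\nabla_iF\|\le3\Gamma d_i+2\|\partial_if(y)\|,$$

$$\|\nabla_iF-\partial_iF(\mathbf 1)\|\le\Gamma\|\nabla_iy_t-\partial_iy_t(\mathbf 1)\|+d_i\{\|\partial_if(y)\|+2\|D\partial_if(y)\|\}+2\Gamma d_i^2.$$

The derivatives of $f$ on the right are all evaluated at the same point $y$. Summing over $i$ and using the Cauchy–Schwarz inequality therefore gives

$$[F]_1\le3\Gamma(1+[y_t]_1),\qquad [F]_2\le3\Gamma([y_t]_2+[y_t]_1+[y_t]_1^2).\tag{11}$$

Apply (11) with $f=u$ inside (8), and apply (10) to the coordinatewise exponential. For $t\ge0$ this gives $[y_t]_1\le C\int_0^t(1+[y_r]_1)\,dr$. By Grönwall's inequality, $[y_t]_1$ and $[\log y_t]_1$ are at most $Ce^{CK}$. The same steps give $[y_t]_2\le C\int_0^t[y_r]_2\,dr+Ce^{CK}$, so $[y_t]_2\le Ce^{CK}$. Negative $t$ is treated identically. Substituting in (11) completes the proof. ∎

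Call a real function $F(x)$ *tame* if it has two properties:

- for each $i$, $F(\mathbf 1_{-i})$ does not depend on $O_i$;
- the quantities $|F(\mathbf 1)|$, $\max_i|F(\mathbf 1_{-i})|$, $[F]_1$ and $[F]_2$ are at most $Ce^{CK(M+K)}$.

Write $r_n$ for any bound of the form $Ce^{CK^2}n^{-1/2}$, and define

$$\mathcal AF=\frac d{dt}F(w(t))\Big|_{t=0}-T(\mathbf 1)F(\mathbf 1).$$

**Lemma 10** *If $F$ is tame, then $|\mathrm E\mathcal AF|\le r_n$.*

*Proof.* Evaluate $u$, $\xi$ and $\partial_iF$ at $\mathbf 1$, so that $\mathcal AF=\sum_i\{u_i\partial_iF-\xi_iF(\mathbf 1)\}$. The variable $\xi_i$ is centered given $\{O_j\}_{j\ne i}$, so $\mathrm E\xi_iF(\mathbf 1_{-i})=0$. Therefore

$$\mathrm E\mathcal AF=\mathrm E\sum_iu_i(\partial_iF-\nabla_iF)+\mathrm E\sum_i(u_i-\xi_i)\nabla_iF.$$

By $|u_i|\le3b/\sqrt n$ and Lemma 8, the absolute value is at most $Cn^{-1/2}\mathrm E([F]_2+M[F]_1)$. Now use $M\le e^{KM}$, $CKM\le M^2+C^2K^2$ and $\mathrm Ee^{M^2}\le C$. ∎

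### A.2. Proof of Theorem 3

Put

$$\ell(t;x)=\exp\Big\{-\int_0^tT(w(r;x))\,dr\Big\},\qquad \ell(t)=\ell(t;\mathbf 1),$$

so that $U=\int_0^K\ell\big/\int_{-K}^K\ell$. We break the proof into four steps.

*Step 1: an approximate change of measure.* A solution started at $\mathbf 1_{-i}$ keeps its $i$th weight at zero. Neither this solution nor the values of $T$ and $S$ along it involve $O_i$. By Lemmas 8 and 9, $T(w(t;\cdot))$ and $S(w(t;\cdot))$ are tame for $|t|\le2K$. These lemmas also give $|\log\ell(t;x)|\le CK(M+K)$ at $x=\mathbf 1$ and $x=\mathbf 1_{-i}$. By (10), $\ell(t;\cdot)$ is tame. So are its integrals over subintervals of $[-2K,2K]$, the reciprocals of such integrals over intervals of length at least one, and products of a bounded number of tame functions.

The flow property gives

$$\ell(t;w(r))=\ell(t+r)/\ell(r).\tag{12}$$

For $F_t(x)=\ell(t;x)G(w(t;x))$, it follows that $F_t(w(r))=F_{t+r}(\mathbf 1)/\ell(r)$. Differentiating at $r=0$ yields

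$$\mathcal AF_t=\frac d{dt}F_t(\mathbf 1).\tag{13}$$

If $F_r$ is tame for all $r$ between $0$ and $t$, we can integrate the bound of Lemma 10 to obtain

$$\big|\mathrm E\{\ell(t)G(w(t))\}-\mathrm EG(\mathbf 1)\big|\le r_n.\tag{14}$$

*Step 2: tails of $\ell$.* By (A2), Lemma 8 and (9),

$$\frac d{dt}S(w(t))=\frac1n\sum_iw_i\mathrm E_wP(\zeta\psi_{I\setminus i})+\frac{T^\zeta(w)-\widehat V(w)S(w)}{\sqrt n}\ge c_0-\frac{C(M+|t|)}{\sqrt n},$$

where $w=w(t)$. Also $|S(\mathbf 1)|\le CM$ and $M\ge1$. Hence there is $c_2\in(0,1]$ such that, for $n\ge n_0$ and $|t|\le2K$,

$$M\le c_2|t|\quad\text{implies}\quad|S(w(t))|\ge c_0|t|/4+1.$$

Fix $t$. Choose $\chi:\mathbb R\to[0,1]$, with first two derivatives bounded by $C$, that vanishes for $|s|\le c_0|t|/4$ and equals one for $|s|\ge c_0|t|/4+1$. Apply (14) with $G=\chi(S)$, and apply Hoeffding's inequality to $S(\mathbf 1)$. This gives

$$\mathrm E\{\ell(t)\mathbb I(M\le c_2|t|)\}\le2e^{-ct^2}+r_n,\qquad|t|\le2K.\tag{15}$$

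In addition, $|T(w(t))|\le CM$ for $|t|\le1$, so

$$\min\Big(\int_0^1\ell,\int_{-1}^0\ell\Big)\ge c/M.\tag{16}$$

*Step 3: boundary terms.* Let $G(x)=\int_{-2K}^{-K}\ell(r;x)\,dr\big/\int_{-2K}^0\ell(r;x)\,dr$. By the flow property, for $0\le t\le K$,

$$G(w(t;x))=\int_{t-2K}^{t-K}\ell(r;x)\,dr\Big/\int_{t-2K}^t\ell(r;x)\,dr.$$

This function is tame, and $G(w(K))=1-U$. Since $G\le1$, inequalities (15) and (16) give

$$\mathrm EG(\mathbf 1)\le\Pr(M>c_2K)+CK\int_{-2K}^{-K}\mathrm E\{\ell(t)\mathbb I(M\le c_2K)\}\,dt\le Ce^{-cK^2}+r_n.$$

Apply (14) at $t=K$, and repeat the argument with time reversed. We obtain

$$\mathrm E\{\ell(K)(1-U)\}+\mathrm E\{\ell(-K)U\}\le Ce^{-cK^2}+r_n.\tag{17}$$

*Step 4: uniformity.* Fix $\eta\in(0,1]$. Let $f:[0,1]\to[0,1]$ be continuously differentiable with $|f'|\le2/\eta$, and put $\varphi(s)=\int_0^sf-s\int_0^1f$. Then $|\varphi'|\le1$ and $|\varphi(s)|\le\min(s,1-s)$. Define

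$$R_+(x)=\int_0^K\ell(t;x)\,dt,\qquad R(x)=\int_{-K}^K\ell(t;x)\,dt,\qquad F=R\,\varphi(R_+/R).$$

As a function of $(R_+,R)$ on the cone $0<R_+<R$, $F$ has first derivatives bounded by $C$ and second derivatives bounded by $C/(\eta R)$. By (10), $\eta F$ is tame.

Equation (13) with $G=1$ gives $\mathcal AR_+=\ell(K)-1$ and $\mathcal AR=\ell(K)-\ell(-K)$. Since $F$ is homogeneous of degree one in $(R_+,R)$,

$$\begin{aligned}\mathcal AF&=\varphi'(U)\mathcal AR_++\{\varphi(U)-U\varphi'(U)\}\mathcal AR\\&=-\varphi'(U)+\ell(K)\{\varphi(U)+(1-U)\varphi'(U)\}-\ell(-K)\{\varphi(U)-U\varphi'(U)\}.\end{aligned}$$

The two expressions in braces on the last line are bounded in absolute value by $2(1-U)$ and $2U$. Lemma 10 and (17) now yield

$$\Big|\mathrm Ef(U)-\int_0^1f\Big|\le Ce^{-cK^2}+r_n/\eta.$$

The indicator of $[0,a]$ lies between two such functions $f$ whose integrals are within $\eta$ of $a$. Taking $\eta=\min(1,\sqrt{r_n})$ completes the proof. ∎

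### A.3. Proof of Theorem 4

Let $\beta(t)=\sqrt n\{V_0-\theta(w(t))\}$. For $v=V_0+z/\sqrt n$,

$$q_v(t)=\ell(t)\exp\Big(zt+\int_0^t\beta\Big).\tag{18}$$

Increasing $\beta$ raises this integrand for $t>0$ and lowers it for $t<0$, so it increases $p(v)$. In case (i) we have $\beta\ge0$, hence $p(V_0)\ge U$. Since $\{\widehat v_\alpha>V_0\}=\{p(V_0)<\alpha\}$, Theorem 3 proves (i).

The other parts need two bounds. First, for some $c_3>0$,

$$\int_{-K}^K\ell(t)e^{c_3t^2}\,dt=O_p(1).\tag{19}$$

To see this, work on $\{M\le M_0\}$ for a fixed $M_0$. The part $|t|\le M_0/c_2$ is bounded by Lemma 8. The remaining part has bounded expectation by (15), because $K^2=o(\log n)$. Since $M$ is tight, (19) follows.

Second, if $Z_I\le C\sqrt n$ is negligible, then

$$\sup_{|t|\le K}\frac{\mathrm E_{w(t)}Z_I}{1+|t|}=o_p(1).\tag{20}$$

Indeed, (4) and (9) give $\mathrm E_{w(t)}Z'_I\le\delta_n\{C|t|+O_p(1)\}$, where the last term does not depend on $t$. We may assume $Z''_I\le C\sqrt n$. Then (3) and Hölder's inequality give

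$$\mathrm E_{w(t)}Z''_I\le e^{C_qK^2}(C\sqrt n)^{1/q}(\mathrm E_{\mathbf 1}Z''_I)^{1-1/q}.$$

This is $o_p(1)$ once $1/(2q)<\gamma(1-1/q)$, which proves (20).

For nonnegative $Z_I$ we have $\mathrm E_wZ_{I\setminus i}\le\mathrm E_wZ_I/\epsilon_0$ on $\mathcal W$. Under (A3), (20) therefore implies

$$\varepsilon_n:=\sup_{|t|\le K}\frac{|\beta(t)|}{1+|t|}=o_p(1),\qquad\Big|\int_0^t\beta\Big|\le\varepsilon_n(1+t^2).\tag{21}$$

Combining (16), (18), (19) and (21) gives $p(V_0)=U+o_p(1)$. This proves the coverage statement in (iii).

In case (ii), the bound (21) holds for $\min(\beta,0)$ in place of $\beta$. Monotonicity then gives $p(V_0)\ge U-o_p(1)$, which proves (ii).

It remains to bound the endpoints in (iii). Uniformly in $z>0$, the integral of (18) over $[-K,0]$ is $O_p(1)$, and its integral over $[0,1]$ is at least $e^{-O_p(1)}(e^z-1)/z$. For a large fixed $z$, it follows that $p(V_0+z/\sqrt n)>a$ with asymptotic probability arbitrarily close to one. The symmetric argument for $z<0$ gives $\widehat v_a-V_0=O_p(n^{-1/2})$. ∎

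### A.4. Proof of Corollary 5

Constants here may depend on $P$, $\Pi$ and $\rho$. Let $\operatorname{reg}(d)=V_0-V(d)$, and measure distances in $L_2(P)$.

There is $\omega_n\to0$ such that every $d\in\Pi$ with $\operatorname{reg}(d)\le n^{-1/4}$ is within $\omega_n$ of some $d'\in\Pi$ with $\operatorname{reg}(d')\le1/n$. Otherwise there would be $\omega>0$ and exceptions $d_k$ at distance more than $\omega$, at sample sizes satisfying $n_{k+1}\ge n_k^4$. These $d_k$ would be $\omega$-separated, contradicting the total boundedness of a VC class.

Let $s=|I|$. By the binomial and VC tail bounds, with probability $1-O(1/n)$ we have $s\ge\rho n/2$ and $\operatorname{reg}(\widehat d_I)\le n^{-1/4}$. On this event, comparing $\widehat d_I$ with the corresponding $d'$ gives

$$\operatorname{reg}(\widehat d_I)\le\frac1n+\frac W{\sqrt s},\qquad W=\sup_{\|d-d'\|_{L_2(P)}\le\omega_n}|\mathbb G_I(\phi_d-\phi_{d'})|.$$

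Here $\phi_d=Y_0\mathbb I\{A_0=d(X_0)\}/\pi(A_0,X_0)$, and $\mathbb G_I$ is the empirical process of the subsample.

Bounded VC-type classes are asymptotically equicontinuous in mean (van der Vaart and Wellner, 1996). Hence $\mathrm E(W\mid I)\to0$ uniformly over $s\ge\rho n/2$. The inequality of Bousquet (2002) gives

$$\Pr\{W>2\mathrm E(W\mid I)+C\omega_n\sqrt x+Cx/\sqrt s\mid I\}\le e^{-x}.$$

So for some $\delta_n\to0$, the variable $Z_I=\sqrt n\operatorname{reg}(\widehat d_I)$ satisfies

$$\Pr\{Z_I>\delta_n(1+\sqrt x)\}\le Ce^{-x},\qquad0\le x\le\log n.$$

Let $Z'_I=Z_I\mathbb I\{Z_I\le\delta_n(1+\sqrt{\log n})\}$. It satisfies this tail bound for every $x\ge0$, so $\mathrm E\exp\{(Z'_I/C\delta_n)^2\}\le2$ for a suitable $C$. The remainder $Z_I-Z'_I$ has expectation $O(n^{-1/2})$. ∎

### A.5. Proof of Theorem 7

(i) Put $\bar g=\bar\psi_n-P\bar\psi_n$ and $\bar\xi=n^{-1/2}(\bar g(O_i))_i$. Define $\xi^\circ,H^\circ,T^\circ$ from $g^\circ_I=g_I-\bar g$. Then $\xi=\bar\xi+\xi^\circ$ and $T(w)=\langle w,\bar\xi\rangle+T^\circ(w)$.

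Fix $o$ and take the Hoeffding decomposition of the centered variable $\mathrm E_{\mathbf 1}g^\circ_{I\setminus1}(o)$. A component indexed by $k\ge1$ observations receives contributions only when $I$ contains all of them, which has probability $\rho^k\le\rho$. The Cauchy–Schwarz inequality and orthogonality therefore give $\mathrm E\{\mathrm E_{\mathbf 1}g^\circ_{I\setminus1}(o)\}^2\le\rho\,\mathrm Eg^\circ_{I\setminus1}(o)^2$. This is the variance reduction argument of SLS. Integrating over $o$ yields $\mathrm E\|\xi^\circ(\mathbf 1)\|^2\le\rho\nu_n^2$.

For fixed $r$ and $w\in\mathcal W$ with $\|w-\mathbf 1\|\le r$, (3) gives

$$\|\mathrm E_wF_I-\mathrm E_{\mathbf 1}F_I\|^2\le C_r\,\rho\,\mathrm E_{\mathbf 1}\|F_I\|^2.$$

Apply this to $H^\circ_I$ and to $n^{-1/2}(g^\circ_{I\setminus i}(O_i))_i$, both of which have second moment at most $\nu_n^2$. Together with (5), this shows that $\|\xi^\circ(w)\|$ and $T^\circ(w)-T^\circ(\mathbf 1)$ are $o_p(1)$ uniformly over such $w$.

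By Lemma 8 and (9), it follows that $\|w(t)-\mathbf 1-t\bar\xi\|=o_p(1)$ locally uniformly in $t$. Since $\|\bar\xi\|^2=\sigma_n^2+o_p(1)$, we obtain, again locally uniformly,

$$T(w(t))=T(\mathbf 1)+\sigma_n^2t+o_p(1).$$

Conditions (A1) and (A2) give $c_0\le\sigma_n\le b$. Bounds (19) and (21) control the tails of (18), so

$$p(V_0+z/\sqrt n)=\Phi\big(\{z-T(\mathbf 1)\}/\sigma_n\big)+o_p(1)$$

locally uniformly in $z$. Finally, $T(\mathbf 1)=\sqrt n(\widehat V-V_0)+o_p(1)$ is tight. Inverting the monotone function $p$ proves (i).

(ii) Part (i) used (A3) only through $\varepsilon_n=o_p(1)$. Suppose (ii) fails for some $\eta$. For each $k$, take a counterexample with $\delta=1/k$, and choose from it a sample size $n_k>n_{k-1}$ at which

$$\rho\nu_{n_k}^2\le\frac2k,\qquad\Pr\Big(\varepsilon_{n_k}>\frac1k\Big)\le\frac1k,\qquad k\le K^2\le\frac{\log n_k}k,\qquad\Pr(|e_{n_k}|>\eta)>\eta.$$

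The argument for (i) applies along this sequence and gives a contradiction. ∎

### A.6. Proof of Proposition 6

Condition on the data. Write $n^{-1/2}\widetilde m(w)=B^{-1}\sum_lL_w(I_l)G_w(I_l)$. On $\mathcal W$, the vector $G_w$ and its derivative have norms at most $C$. By unbiasedness and (3),

$$\int_{-K}^Kn^{-1/2}\|\widetilde m(w(t))-m(w(t))\|\,dt=O_p(e^{CK^2}B^{-1/2}).\tag{22}$$

The gradient of $L_w$ is $L_ws$, with $s$ as in Lemma 8 and $\|s\|\le C\sqrt n$. Let $L_l$ and $s^{(l)}$ be their values at $(w(t),I_l)$, and put

$$\Gamma_t=1+\frac1B\sum_lL_l+\Big\|\frac1B\sum_lL_ls^{(l)}s^{(l)\top}\Big\|_{\rm op}.$$

Within distance $n^{-1/2}$ of $w(t)$, each $L_w$ changes by at most a constant factor, and $s$ changes by $O(n^{-1/2})$. By the Cauchy–Schwarz inequality, $n^{-1/2}\widetilde m$ is bounded by $C\Gamma_t$ and is $C\Gamma_t$-Lipschitz on this ball. The same Lipschitz bound holds for the Monte Carlo versions of $\widehat V$ and of the vector field in (1).

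For independent positive semidefinite $n\times n$ matrices, Tropp (2016) gives

$$\mathrm E\Big\|\sum_lW_l\Big\|_{\rm op}\le2\Big\|\sum_l\mathrm EW_l\Big\|_{\rm op}+C(\log n)\,\mathrm E\max_l\|W_l\|_{\rm op}.$$

Here the first term is $2\|\mathrm E_{w(t)}ss^\top\|_{\rm op}\le C$. By (3), the second is at most $Cn(\log n)B^{1/q-1}e^{C_qK^2}$, which tends to zero for a large fixed $q$. Thus $\int_{-K}^K\Gamma_t\,dt=O_p(K)$.

By (22) and Grönwall's inequality, as long as the two solutions remain within $n^{-1/2}$ of each other, their distance is at most

$$e^{O_p(K)}O_p(e^{CK^2}B^{-1/2})=o_p(n^{-1/2-\gamma/3}).$$

With probability tending to one, this bound therefore holds on all of $[-K,K]$. The exponents in (2) then differ by $o_p(1)$, uniformly in $t$ and $v$. ∎

### A.7. Proof of Proposition 1

Here $V_0(\tau)=1/2+\int\tau_+$. For $N\ge1$, let $\mathcal G_N$ be the set of $\tau\in\mathcal T$ for which

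$$\Pr{}_\tau\{\sqrt n|\widetilde V_n-V_0(\tau)|>N\}>1-1/N\quad\text{for some }n\ge N.$$

This set is open, because $V_0$ is continuous in $\tau$ and the law of the sample is continuous in total variation. The set $\mathcal T_0$ is dense in $\mathcal T$. By Baire's theorem, it suffices to show that each $\tau\in\mathcal T_0$ lies in the closure of $\mathcal G_N$.

Let $J$ be the interval on which $\tau$ vanishes. Choose a Lipschitz function $f$ with $f=1$ on $J$ and $f(0)=f(1)=0$. For fixed $\lambda>0$, the functions $\tau_n^\pm=\tau\pm\lambda f/\sqrt n$ belong to $\mathcal T$ for large $n$. Convexity of the positive part gives

$$V_0(\tau_n^+)+V_0(\tau_n^-)-2V_0(\tau)\ge\lambda|J|/\sqrt n.$$

The one-observation $\chi^2$ divergences from the law at $\tau$ are $O(1/n)$, so both sequences are contiguous to it. Under $\tau_n^\pm$, therefore, $\sqrt n\{\widetilde V_n-V_0(\tau_n^\pm)\}$ is the sum of a constant $b_n^\pm$, a centered variable with variance at most $\sup_n\|\varphi_n\|_\infty^2$, and an $o_p(1)$ term. The mean of $\varphi_n$ is affine in the contrast, so $b_n^++b_n^-\le-\lambda|J|$. For large $\lambda$, Chebyshev's inequality shows that one of $\tau_n^\pm$ lies in $\mathcal G_N$ for every large $n$. ∎

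### A.8. Proof of Proposition 2

Let $\epsilon_i=(2A_i-1)Y_i$, which is a uniform sign independent of $Y_i$. Consider a stratum with $k$ observations whose signs sum to $Q$. In this stratum $m_i(\mathbf 1)=Y_i+\epsilon_iF(Q-\epsilon_i)$, where $\{1+F(q)\}/2$ is the probability that a $\rho$-subsample of $k-1$ signs with total $q$ has a positive sum. Summing over the stratum,

$$\sum_i\epsilon_iF(Q-\epsilon_i)=\frac Q2\{F(Q+1)+F(Q-1)\}-\frac k2\{F(Q+1)-F(Q-1)\}.$$

Flipping one sign shows that $F(Q+1)-F(Q-1)=2\rho\Pr(R\in\{0,1\})$, where $R$ is the subsample sum of $k-2$ signs with total $Q$.

Put $f(z)=2\Phi(z\sqrt{\rho/(1-\rho)})-1$. The variable $R$ is a difference of independent binomials. By the central and local limit theorems, locally uniformly in $z=Q/\sqrt k$,

$$F(Q\pm1)=f(z)+o(1),\qquad\tfrac12\sqrt k\{F(Q+1)-F(Q-1)\}=f'(z)+o(1).$$

Since $V_0=0$, we obtain, with independent standard normal $Z_0,\dots,Z_N$,

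$$\big(\sqrt n(\widehat V-V_0),\widehat\sigma^2\big)\xrightarrow{d}\Big(Z_0+\frac1{\sqrt N}\sum_{x=1}^N\{Z_xf(Z_x)-f'(Z_x)\},\ 1+\frac1N\sum_{x=1}^Nf(Z_x)^2\Big).$$

By Gaussian integration by parts, $Z_1f(Z_1)-f'(Z_1)$ is centered with variance $\mathrm Ef(Z_1)^2+\mathrm Ef'(Z_1)^2$. The Gaussian orthant formula and a direct integration give

$$\mathrm Ef(Z_1)^2=\frac{\arcsin\rho}{\arcsin1},\qquad\mathrm Ef'(Z_1)^2=\frac{\rho}{\sqrt{1-\rho^2}\,\arcsin1}.$$

As $N\to\infty$, the limit of the Wald statistic thus tends to a centered normal law with variance $1+\mathrm Ef'(Z_1)^2/\{1+\mathrm Ef(Z_1)^2\}=\kappa^2$. ∎
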